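# Optimal Core Approximation in Participatory Budgeting with Ordinal Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting (PB), voters often rank projects without saying how much they value them. We consider indivisible projects and unreported additive utilities, and seek one outcome that is approximately in the core for every utility profile consistent with the rankings. If at most $K$ projects fit in the budget, the best factor that can always be achieved is $\ln K\pm O(\log\log K)$. This holds whether the factor is applied to the budget of a deviating group or, up to one project, to its utilities. The upper bound allows arbitrary costs, voter weights and ties. The lower bound holds for committee elections with strict rankings. A deterministic polynomial-time rule attains the bound for the second notion and $4/3$ times the bound for the first. We also determine the cost of proportionality for solid coalitions: guaranteeing Inclusion PSC for a fixed fraction $\sigma<1$ of the budget raises the optimal factor to $(1+o(1))\ln K/(1-\sigma)$.

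## 1 Introduction

Proportional representation in PB rests on the idea that a group of voters is entitled to its share of the budget. The core expresses this idea directly. It requires that no group can spend its share on projects that all of its members prefer to the outcome. Checking this requires the voters' utilities, which a ranked ballot does not reveal.

Aziz and Lee (2021) studied PB with weak rankings and weighted voters. They introduced Inclusion PSC (IPSC), which protects groups that agree on a top set of projects, and showed that it can always be satisfied. They also observed that their approach applies to additive utilities, by passing to the induced rankings. This raises a basic question. How much proportionality, measured in the voters' actual utilities, can any rule obtain from rankings?

We answer this question for the core and deterministic rules. A rule that sees only rankings must return the same outcome for all consistent utility profiles, so that outcome has to be stable for all of them at once. Following Ebadian et al. (2024), who studied divisible budgets, we call such a guarantee *universal*.

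| | Utilities known | Only rankings known |
|---|---|---|
| Divisible | exact core (Fain et al. 2016) | $\Theta(\log m)$ (Ebadian et al. 2024) |
| Indivisible | core up to one project (Skowron 2026) | $\ln K\pm O(\log\log K)$ (**this paper**) |

*Table 1: Core guarantees for additive utilities. There are $m$ projects, of which at most $K$ fit in the budget.*

**Contributions.** We consider two standard relaxations of the core. In the *budget $\alpha$-core*, a deviating group may spend only $1/\alpha$ of its share. In the *value $\alpha$-core*, it may spend its whole share, but each member must gain a factor $\alpha$, up to one project.

We show that some feasible outcome lies in both universal cores with $\alpha=\ln K+O(\log\log K)$ (Theorem 1). The bound does not otherwise depend on the costs or on the numbers of voters and projects. No factor below $\ln K-\ln\ln K-2$ can be guaranteed for either notion (Theorem 3). Our *Harmonic Price Rule* runs in deterministic polynomial time. It matches the upper bound for the value core and loses a factor $4/3$ for the budget core (Theorem 2).

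We then compare these guarantees with IPSC. Exact IPSC can force a factor of at least $K/2$. One can instead spend a fixed fraction $\sigma$ of the budget on IPSC and the rest on the core. We prove that this split is asymptotically optimal in the worst case (Theorem 4).

## 2 Related Work

IPSC extends the proportionality for solid coalitions axiom of Dummett (1984). Brill and Peters (2023) give more robust versions for committees. These axioms count the funded projects that serve a group collectively, and they do not bound the gains of its individual members. Benadè et al. (2021) evaluate PB ballots by unreported additive utilities, with social welfare as the objective.

When preferences over sets are known, constant factors are available. Jiang, Munagala, and Wang (2020) obtain a budget factor of 32 for monotone preferences, and Song and Nguyen (2026) improve it to 6.24. The value core is studied by Peters, Pierczyński, and Skowron (2021) and by Munagala et al. (2022). Becker, Greger, and Peters (2026) prove that the exact core of approval-based committee elections is non-empty. Skowron (2026) extends their method to additive utilities in PB, up to one project. Each of these results concerns one given preference profile.

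For ranked ballots, local stability compares an unelected candidate with each voter's best winner (Aziz et al. 2017; Jiang, Munagala, and Wang 2020; Charikar et al. 2025). Song, Nguyen, and Lin (2026) use the $t$-th best winner for one fixed $t$. A universal guarantee must handle every $t$ simultaneously. It must also handle deviations that retain most of a group's funded projects and add only one.

The closest work is by Ebadian et al. (2024). They define the universal core for a divisible budget and show that the optimal factor is $\Theta(\log m)$. Their alternatives can absorb any amount of money, whereas each of our projects is bought once or not at all.

Several ingredients of our proofs come from this literature.

- Personal prices as a certificate for the core go back to Foley (1970).
- Weighting a project by the reciprocal of the mass ranked above it is the idea behind the upper bound of Ebadian et al.
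- Discounting fully funded projects is a feature of Lindahl equilibria with caps (see Kroer and Peters 2025).
- Recursing on the voters for whom a random outcome fails is due to Jiang, Munagala, and Wang.
- Our algorithm uses an eating process in the spirit of Bogomolnaia and Moulin (2001).

## 3 Preliminaries

An instance consists of a set $N$ of $n$ voters, a set $C$ of $m$ projects with costs $w(c)>0$, and a budget limit $L$. Voter $i$ has a weight $b_i>0$, where $\sum_i b_i=n$, and a weak order $\succsim_i$ over $C$. Her *share* is $\beta_i=b_i/n$. We extend costs, shares and all other vectors to sets by summation. An outcome $W\subseteq C$ is *feasible* if $w(W)\le L$. Throughout, $K\ge3$ is an integer such that no feasible outcome has more than $K$ projects. For algorithmic statements, the input is rational.

*Multi-winner voting* is the case of unit costs, unit voter weights and an integer budget $L=k\le m$. There we may take $K=k$ when $k\ge3$.

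The *upper sets* of voter $i$ are the sets $U_i(c)=\{d: d\succsim_i c\}$. An additive utility function $u_i:C\to\mathbb R_{\ge0}$ is *consistent* with her ballot if $c\succsim_i d$ implies $u_i(c)\ge u_i(d)$. Thus voters rank projects by value, without regard to cost. The consistent utility functions are exactly the non-negative combinations of indicator functions of upper sets.

A group $N'$ *solidly supports* $C'$ if each member weakly prefers every project in $C'$ to every project outside it. We then write $\bar C'=\bigcup_{i\in N',\,c\in C'}U_i(c)$.

**Definition 1 ($\sigma$-IPSC).** Let $\sigma\in[0,1]$. An outcome $W$ satisfies *$\sigma$-IPSC* if, whenever a non-empty group $N'$ solidly supports $C'$, every $c\in C'\setminus W$ satisfies
$$w(c)+w(\bar C'\cap W)>\sigma\beta(N')L.$$

The case $\sigma=1$ is IPSC. Aziz and Lee (2021) show that their rule PB-EAR computes a feasible IPSC outcome in polynomial time. Run with limit $\sigma L$, it therefore returns a $\sigma$-IPSC outcome of cost at most $\sigma L$. Adding projects preserves $\sigma$-IPSC.

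## 4 The Core in PB with Ordinal Preferences

We start with two examples. The first shows that IPSC can be far from the core.

**Example 1.** There are $k\ge2$ voters and $k$ seats. Voter $i$ ranks her own candidate $f_i$ first, followed by common candidates $d_1,\dots,d_k$. IPSC forces the committee $\{f_1,\dots,f_k\}$. Suppose that voter $i$ has utility 1 for $f_i$ and for each $d_j$, and 0 otherwise. Then everyone prefers $\{d_1,d_2\}$, which takes only two seats. Moreover, $\{d_1,\dots,d_k\}$ gives everyone utility $k$ instead of 1.

The second example shows where the logarithm comes from.

**Example 2.** There is one voter and $L=1$. For each $s\le K$, there are $s$ projects of cost $1/s$. The voter ranks more expensive projects higher. With a budget of $1/\alpha$, she could buy $t$ projects of cost about $1/(\alpha t)$. She may value these as highly as any better-ranked project, and value cheaper ones at zero. To be safe, her $t$-th best funded project must therefore cost at least about $1/(\alpha t)$. Summing over $t$ shows that $\alpha$ must be roughly $\ln K$ or more.

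### 4.1 Main Concepts

Let $\alpha\ge1$. Below, $N'\subseteq N$ and $T\subseteq C$ range over non-empty sets.

**Definition 2 (Universal budget core).** An outcome $W$ is in the *universal budget $\alpha$-core* if there are no consistent utilities, group $N'$ and set $T$ such that $\alpha\,w(T)\le\beta(N')L$ and $u_i(T)>u_i(W)$ for all $i\in N'$.

**Definition 3 (Universal value core).** An outcome $W$ is in the *universal value $\alpha$-core* if there are no consistent utilities, group $N'$ and set $T$ such that $w(T)\le\beta(N')L$ and $u_i(T)>\alpha\,u_i(W\cup\{c\})$ for all $i\in N'$ and $c\in T$.

Our main result is that both can be met with a logarithmic factor.

**Theorem 1.** *There is an absolute constant $\Gamma$ such that, for*
$$\alpha(K)=\ln K+\Gamma\ln\ln K,$$
*every instance has a feasible outcome that is in both the universal budget $\alpha(K)$-core and the universal value $\alpha(K)$-core.*

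Both properties are preserved when projects are added, so the outcome can be made exhaustive.

The budget core has a purely ordinal form. Say that $T$ *tempts* voter $i$ at $W$ if $|T\cap U|>|W\cap U|$ for one of her upper sets $U$. This happens exactly when $u_i(T)>u_i(W)$ for some consistent $u_i$. Hence Definition 2 says that every non-empty $T$ tempts voters of total share less than $\alpha w(T)/L$. The guarantee therefore extends beyond additive utilities. For example, it covers voters who care only about their best $\ell$ projects, with $\ell$ unknown and differing between voters.

### 4.2 Price Certificates

We establish both guarantees through personal prices.

**Definition 4 (Certificate).** Let $a>0$ and $0<\gamma\le1$. Non-negative prices $(p_i(c))_{i\in N',c\in C}$ form an *$(a,\gamma)$-certificate for $W$ on $N'$* if:

- **(P1)** $\sum_{i\in N'}\beta_ip_i(c)\le a\,w(c)/L$ for every project $c$;
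- **(P2)** $p_i(c)\ge 1/(|W\cap U_i(c)|+1)$ for every $i\in N'$ and $c\notin W$;
- **(P3)** $p_i(T)\ge\gamma$ whenever $T$ tempts $i\in N'$ at $W$.

A certificate remains valid when projects are added to $W$. Certificates on disjoint groups with the same $\gamma$ can be combined, and their parameters $a$ add up.

**Proposition 1.** *If $W$ has an $(a,\gamma)$-certificate on $N$, then it is in the universal budget $\alpha$-core for $\alpha>a/\gamma$, and in the universal value $\alpha$-core for $\alpha\ge a+1$.*

*Proof.* By (P1), every group $N'$ and set $T$ satisfy
$$\sum_{i\in N'}\beta_ip_i(T)\le a\,w(T)/L.\tag{1}$$
If $(N',T)$ violates Definition 2, then $T$ tempts every member of $N'$. By (P3) and (1), $\gamma\beta(N')\le a\beta(N')/\alpha$, and so $\alpha\le a/\gamma$.

Suppose that $(N',T)$ violates Definition 3. Then $T\not\subseteq W$. Fix $i\in N'$, and let $c^*$ be a best project for her in $T\setminus W$. Since $u_i$ is a non-negative combination of indicators, some upper set $U$ satisfies
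$$|T\cap U|>\alpha\,|(W\cup\{c^*\})\cap U|.$$
This set meets $T\setminus W$, so it contains $c^*$. Therefore $|(T\setminus W)\cap U|>(\alpha-1)(|W\cap U|+1)$, and (P2) gives $p_i(T)>\alpha-1$. Now (1) yields $\alpha-1<a$. ∎

## 5 Computing Stable Outcomes

We first construct fractional outcomes with prices, and then round them. Proofs not given here are in the appendix.

Scale the costs so that $L=1$, and set
$$\kappa=\lceil\ln K\rceil,\quad \theta=1/\kappa,\quad M=K\kappa,\quad A=\lceil 8+8\ln\kappa\rceil,\quad \Lambda=\lceil\ln M\rceil+18A+6.$$
Then $\theta\le1/2$ and $\Lambda=\ln K+O(\log\log K)$.

Let $C_0$ be the set of projects of cost below $1/M$. Any $K+1$ of them would be feasible together, so $|C_0|\le K$ and $w(C_0)\le\theta$. We fund all of $C_0$ and restrict the ballots to $D=C\setminus C_0$.

A certificate for $W$ in the restricted instance becomes one for $W\cup C_0$ in the original instance when $C_0$ is priced at zero. Indeed, (P1) and (P2) are immediate, and if $T$ tempts a voter at $W\cup C_0$, then $T\cap D$ tempts her at $W$. For the rest of this section and its proofs, upper sets are taken within $D$.

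### 5.1 Fractional Outcomes

Roughly, a voter prices a project at $1/y$ if a mass $y$ of funded projects lies weakly above it. We add a margin to absorb rounding errors. Let
$$Y(t)=t+At^{2/3},$$
and note that $Y(t)+s\le Y(t+s)$ for $s\ge0$.

**Lemma 1.** *There is a positive, non-increasing, convex function $\varphi$ on $[0,\infty)$ such that*

1. *$\varphi(y)\ge1/t$ for all real $t\ge1$ and $0\le y\le t+2At^{2/3}$;*
2. *$\int_0^M\varphi(y)\,dy\le\Lambda$.*

*It is the maximum of $M+1$ affine functions whose rational coefficients can be computed in time polynomial in $M$.*

Fix a non-empty group $N'$ and a number $a>\beta(N')\Lambda$. For $z\in\mathbb R_{\ge0}^D$, the total offer for project $c$ is
$$G_c(z)=\sum_{i\in N'}\beta_i\,\varphi\big(z(U_i(c))\big).$$
The next lemma bounds what these offers can buy.

**Lemma 2.** *If $0\le z\le x$ and $a\,w(c)x_c\le z_cG_c(z)$ for all $c\in D$, then $\sum_c w(c)x_c\le\beta(N')\Lambda/a$.*

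**Definition 5 (Fractional solution).** Let $x\in[0,1]^D$ and $F=\{c:x_c=1\}$. Together with non-negative prices $p$, the vector $x$ is a *fractional $\gamma$-solution for $(N',a)$* if (P1) holds, $\sum_cw(c)x_c\le\beta(N')\Lambda/a$, and the following hold for every $i\in N'$, upper set $U$ of $i$, and $c\in U\setminus F$:

- **(F1)** $p_i(c)\ge\varphi(x(U))$;
- **(F2)** $p_i(R)+t\,p_i(c)\ge\gamma$ for every $R\subseteq U\cap F$ and integer $t\ge1$ with $x(U\setminus R)\le Y(t)$.

Condition (F2) concerns a deviation that retains the fully funded projects $R$ and buys $t$ others. This is the delicate case. A popular project attracts offers far above its cost, so (P1) forces us to discount it, and it then becomes cheap to retain. We resolve this by discounting both its price and its contribution to the mass by the same factor.

**Lemma 3.** *A fractional $1$-solution for $(N',a)$ exists.*

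The proof uses a fixed point. To obtain an algorithm, we temporarily allow multiple copies of each project. For $D'\subseteq D$, consider the program
$$\mathrm{LP}(D'):\qquad \min\sum_{c}w(c)z_c\quad\text{s.t.}\quad G_c(z)\le a\,w(c)\ \ (c\in D'),\qquad z\ge0,\qquad z_c=0\ \ (c\notin D').$$
By Lemma 1, this can be written as a linear program.

The *eating process* starts from $x=0$ and runs for one unit of time. At time $\tau$, it increases $x$ at rate $z^\tau$, a fixed optimal solution of $\mathrm{LP}(\{c:x_c<1\})$. The rate changes only when some project becomes fully funded.

**Lemma 4.** *The eating process runs in polynomial time. With suitable prices, its output is a fractional $3/4$-solution for $(N',a)$.*

### 5.2 Rounding

Fix a fractional $\gamma$-solution $(x,p)$ for $(N',a)$, and let $F\subseteq W\subseteq D$. A voter $i\in N'$ is *served* by $W$ if, for each of her upper sets $U$ and each integer $j\ge1$,
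$$x(U\setminus F)\ge Y(j)\quad\Longrightarrow\quad |W\cap(U\setminus F)|\ge j.$$

**Lemma 5.** *The prices $p$ form an $(a,\gamma)$-certificate for $W$ on the served voters. If each $c\in D$ is put in $W$ independently with probability $x_c$, then each voter in $N'$ is served with probability at least $1-\theta^2$.*

We repeat the construction for the voters who are not served. In round $r$ we use
$$a_r=\frac{\Lambda\theta^r}{(1-\theta)^2},\qquad \mu_r=\frac{1-\theta}{\theta^{r}}.$$
The quantity $\mu_r$ is the budget held in reserve per unit of unserved share.

> **Algorithm 1: Harmonic Price Rule**
>
> 1. Set $W\leftarrow C_0$, $N_0\leftarrow N$ and $r\leftarrow0$.
> 2. While $N_r\neq\emptyset$:
>    - (a) Run the eating process for $(N_r,a_r)$ to obtain $x$ and $F$.
>    - (b) Choose $W_r$ with $F\subseteq W_r\subseteq D$ such that the set $N_{r+1}\subseteq N_r$ of voters it does not serve satisfies
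>    $$w(W_r)+\mu_{r+1}\beta(N_{r+1})\le\mu_r\beta(N_r).\tag{2}$$
>    - (c) Set $W\leftarrow W\cup W_r$ and $r\leftarrow r+1$.
> 3. Return $W$.

**Proposition 2.** *Let $a^*=\Lambda/(1-\theta)^3$. Algorithm 1 can be implemented deterministically in time polynomial in $K$ and the input size. It returns a feasible outcome with an $(a^*,3/4)$-certificate on $N$. If Step 2(a) uses Lemma 3 instead, the algorithm terminates with a feasible outcome that has an $(a^*,1)$-certificate on $N$.*

Since $\theta\le1/2$, we have $a^*\le\Lambda(1+14\theta)=\Lambda+O(1)$. We can thus choose $\Gamma$ so that $a^*+1\le\alpha(K)$ for all $K\ge3$. Theorem 1 now follows from Propositions 1 and 2.

The least admissible $K$ is at most $\max\{3,m\}$ and is found by taking the cheapest projects first. Running the rule with this value gives our algorithmic result.

**Theorem 2.** *A feasible outcome that is in both the universal value $\alpha(K)$-core and the universal budget $\frac43\alpha(K)$-core can be computed in deterministic polynomial time.*

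## 6 Multi-winner Voting and Lower Bounds

Example 2 relies on unequal costs. The same loss arises with unit costs, where groups of different sizes play the role of projects of different costs.

**Theorem 3.** *For every $k\ge3$, there is a multi-winner instance with $k$ seats and strict rankings in which no feasible outcome is in the universal budget $\alpha$-core or the universal value $\alpha$-core for any $\alpha<\ln k-\ln\ln k-2$.*

Hence the factor in Theorem 1 is optimal up to its second-order term. So is the value-core factor in Theorem 2.

We next return to IPSC. By Example 1, exact IPSC forces $\alpha\ge k/2$ for both notions. If IPSC is required for only part of the budget, one might hope that the projects bought for solid coalitions also help with the core. In the worst case, they do not improve the leading term.

**Theorem 4.** *Fix $\sigma\in[0,1)$.*

1. *Every PB instance has a feasible outcome that satisfies $\sigma$-IPSC and is in both universal cores with factor $\alpha(K)/(1-\sigma)$.*
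2. *For every $k\ge3$, there is a multi-winner instance with $k$ seats and strict rankings such that, if a feasible $\sigma$-IPSC outcome is in either universal $\alpha$-core, then*
$$\alpha\ge\frac{\ln k}{1-\sigma}-O(\log\log k).$$
*The implied constant depends only on $\sigma$.*

Finally, we consider ballots with few indifference classes. The upper bound below is a consequence of the theorem of Becker, Greger, and Peters (2026).

**Proposition 3.** *Let $h\ge2$. Every multi-winner instance in which each ballot has at most $h$ indifference classes has a committee in the universal budget $(h-1)$-core. For every $1\le\alpha<h-1$, some such instance has no feasible outcome in the universal budget $\alpha$-core.*

## 7 Conclusion

For indivisible PB with additive utilities, the best core approximation that a deterministic rule can guarantee from rankings is $(1+o(1))\ln K$. Reserving a fixed fraction $\sigma$ of the budget for solid coalitions divides this factor by $1-\sigma$, and no other way of combining the two requirements does asymptotically better.

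Our bounds are asymptotic, and we have not optimized the constant $\Gamma$. The best factors for small $K$ remain open. We also do not know whether the loss of $4/3$ for the budget core can be avoided in polynomial time.

## Appendix

### Proof of Lemma 1

Put $E=2A$ and
$$\psi(y)=\frac1{y+E}+3\Big(\frac{E}{y+E}\Big)^{4/3}.$$
This function is positive, decreasing and convex.

Let $t\ge1$ and $0\le y\le t+Et^{2/3}$, and set $v=1+2Et^{-1/3}$. Then $y+E\le tv$ and $v\le3E$. Using $3^{2/3}\ge2$, we obtain
$$t\psi(y)\ \ge\ \frac1v+3\,\frac{Et^{-1/3}}{v}\Big(\frac Ev\Big)^{1/3}\ \ge\ \frac{1+2Et^{-1/3}}{v}=1.$$
Moreover,
$$\int_0^M\psi\le\ln(1+M/E)+9E\le\ln M+18A.$$

For $j=0,\dots,M-1$, take the affine function that agrees with $\psi$ at $j$ and $j+1$. Also take the constant function $\psi(M)$. Increase each coefficient by at most $1/M^2$ to make it rational, keeping all slopes non-positive. Let $\varphi$ be the maximum of the resulting functions.

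Then $\varphi$ is convex and non-increasing, and $\varphi\ge\psi$. This gives the first property. Before the coefficients are changed, the maximum on $[0,M]$ is the piecewise-linear interpolant of $\psi$. Its integral exceeds that of $\psi$ by at most $\psi(0)\le4$. The change of coefficients adds at most $M(M+1)/M^2\le2$. This gives the second property. ∎

### Proof of Lemma 2

Let $Z=z(D)$ and $\Phi(y)=\int_0^y\varphi$. Fix a voter $i$ and list the projects from best to worst, breaking ties arbitrarily. The mass $z(U_i(c))$ is at least the sum of $z$ over the list up to and including $c$. Since $\varphi$ is non-increasing,
$$\sum_cz_c\,\varphi\big(z(U_i(c))\big)\le\Phi(Z).$$
Summing the hypothesis over $c$ therefore gives
$$a\sum_cw(c)x_c\le\beta(N')\Phi(Z).\tag{3}$$

Suppose that $Z>M$. Concavity of $\Phi$ gives $\Phi(Z)\le\Lambda Z/M$. Every project in $D$ costs at least $1/M$, so $\sum_cw(c)x_c\ge Z/M$. Then (3) gives $a\le\beta(N')\Lambda$, contrary to the choice of $a$. Hence $Z\le M$ and $\Phi(Z)\le\Lambda$, and (3) proves the lemma. ∎

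### Proof of Lemma 3

For $\xi\in[0,2]^D$, define
$$x_c=\min\{\xi_c,1\},\qquad\lambda_c=\min\{1,2-\xi_c\},\qquad z_c=\lambda_cx_c,\qquad e_c=\lambda_cG_c(z)-a\,w(c).$$
Here $\lambda_c$ is the discount factor. It equals 1 unless $c$ is fully funded.

Replace each $\xi_c$ by the point of $[0,2]$ closest to $\xi_c+e_c$. This is a continuous map of the box to itself, so it has a fixed point by Brouwer's theorem. At the fixed point, $\xi_c=2$ is impossible, since it would give $\lambda_c=0$ and $e_c<0$. Thus $e_c\le0$ for every $c$, with equality whenever $x_c>0$.

Set $p_i(c)=\lambda_c\,\varphi(z(U_i(c)))$. The inequalities $e_c\le0$ are exactly (P1). Also $a\,w(c)x_c=z_cG_c(z)$ for every $c$, so Lemma 2 gives the cost bound.

Let $U$ be an upper set of $i$. Every $d\in U$ has $U_i(d)\subseteq U$, and hence $p_i(d)\ge\lambda_d\varphi(z(U))$. For $c\in U\setminus F$ we have $\lambda_c=1$, so (F1) follows from $z\le x$.

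For $R$ and $t$ as in (F2),
$$z(U)\le\lambda(R)+x(U\setminus R)\le\lambda(R)+Y(t)\le Y(\lambda(R)+t).$$
By Lemma 1,
$$p_i(R)+t\,p_i(c)\ge(\lambda(R)+t)\,\varphi(z(U))\ge1.\qquad∎$$

### Proof of Lemma 4

*The linear programs.* We claim that $\mathrm{LP}(D')$ is feasible with value at most $\beta(N')\Lambda/a$. For $z\in[0,M]^{D'}$, extended by zero outside $D'$, replace each $z_c$ with $c\in D'$ by the point of $[0,M]$ closest to $z_c+G_c(z)-a\,w(c)$. Take a fixed point of this continuous map.

If $z_c>0$, then $G_c(z)\ge a\,w(c)$. Lemma 2 with $x=z$ gives
$$\sum_cw(c)z_c\le\beta(N')\Lambda/a<1.$$
Since all costs are at least $1/M$, every $z_c$ is less than $M$. The fixed-point condition then gives $G_c(z)\le a\,w(c)$ for all $c\in D'$, which proves the claim. The output $x=\int_0^1z^\tau\,d\tau$ therefore satisfies the cost bound.

*Running time.* There are at most $m+1$ phases. The program in each phase depends on earlier phases only through the set $D'$, so it has an optimal solution of polynomial bit length. The phase lengths solve a triangular linear system whose coefficients are entries of these solutions. The last phase takes whatever time remains. Thus the lengths also have polynomial bit length.

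*Prices.* Let $F$ be the set of projects that are fully funded at time 1. Define
$$p_i(c)=\begin{cases}\displaystyle\int_0^1\varphi\big(z^\tau(U_i(c))\big)\,d\tau&\text{if }c\notin F,\\[3mm] \displaystyle\int_0^1z^\tau_c\,\varphi\big(z^\tau(U_i(c))\big)\,d\tau&\text{if }c\in F.\end{cases}$$
If $c\notin F$, then $G_c(z^\tau)\le a\,w(c)$ at all times. If $c\in F$, this inequality holds whenever $z_c^\tau>0$, and $\int_0^1z_c^\tau\,d\tau=1$. In both cases (P1) follows. Condition (F1) follows from Jensen's inequality and the monotonicity of $\varphi$.

For (F2), fix $i,U,c,R$ and $t$. Put
$$\rho_\tau=z^\tau(R),\qquad v_\tau=z^\tau(U\setminus R)/Y(t).$$
Then $\int_0^1v_\tau\,d\tau\le1$, and
$$p_i(R)+t\,p_i(c)\ge\int_0^1(\rho_\tau+t)\,\varphi\big(z^\tau(U)\big)\,d\tau.$$
It suffices to show that the integrand is at least $1-v_\tau/4$. This is clear if $v_\tau\ge4$. Otherwise let $v=\max\{1,v_\tau\}$. Since $v^{1/3}\le2$,
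$$z^\tau(U)\le\rho_\tau+vt+Avt^{2/3}\le(\rho_\tau+vt)+2A(\rho_\tau+vt)^{2/3}.$$
By Lemma 1, the integrand is at least
$$\frac{\rho_\tau+t}{\rho_\tau+vt}\ge\frac1v\ge1-\frac{v_\tau}4.$$
The last step is immediate when $v_\tau\le1$, and is equivalent to $(v_\tau-2)^2\ge0$ otherwise. ∎

### Proof of Lemma 5

Condition (P1) is inherited by any subgroup of $N'$. Let $i$ be served, let $U$ be one of her upper sets, and put $\ell=|W\cap(U\setminus F)|$. By the definition of being served,
$$x(U\setminus F)<Y(\ell+1).\tag{4}$$

For (P2), take $c\notin W$ and $U=U_i(c)$. Then $c\notin F$, and (4) gives
$$x(U)\le Y(\ell+1)+|U\cap F|\le Y(|W\cap U|+1).$$
Now apply (F1) and Lemma 1.

For (P3), suppose that $|T\cap U|>|W\cap U|$. Define
$$R=T\cap U\cap F,\qquad t=|T\cap(U\setminus F)|,\qquad s=|(U\cap F)\setminus T|.$$
Since $F\subseteq W$, the assumption says that $t\ge\ell+s+1$. By (4),
$$x(U\setminus R)=x(U\setminus F)+s\le Y(\ell+1)+s\le Y(t).$$
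Let $c$ minimize $p_i$ on $T\cap(U\setminus F)$. Then (F2) gives $p_i(T)\ge p_i(R)+t\,p_i(c)\ge\gamma$.

For the probability bound, fix $i$ and $j\ge1$. Let $U$ be her smallest upper set with $y:=x(U\setminus F)\ge Y(j)$, and let $B_{ij}$ be the event that $|W\cap(U\setminus F)|<j$. If there is no such upper set, let $B_{ij}$ be empty. The upper sets are nested, so $i$ is served unless some $B_{ij}$ occurs.

The function $(y-j)^2/y$ increases for $y\ge j$, and $Y(j)\le2Aj$. The Chernoff bound gives
$$\Pr[B_{ij}]\le\exp\Big(-\frac{(y-j)^2}{2y}\Big)\le\exp\Big(-\frac{A^2j^{4/3}}{2Y(j)}\Big)\le\exp\big(-Aj^{1/3}/4\big).$$
As $A\ge8$, we have $Aj^{1/3}/4\ge A/4-2+2j^{1/3}$. Therefore
$$\sum_{j\ge1}\Pr[B_{ij}]\le e^{2-A/4}\int_0^\infty e^{-2y^{1/3}}\,dy=\tfrac34\,e^{2-A/4}\le\theta^2.\tag{5}$$
This proves the lemma. ∎

### Proof of Proposition 2

We maintain the invariant
$$\sum_{q<r}w(W_q)+\mu_r\beta(N_r)\le1-\theta.\tag{6}$$
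It holds for $r=0$, and (2) preserves it. Since $\Lambda/a_r=(1-\theta)\mu_r$, it implies $a_r>\beta(N_r)\Lambda$. Hence Lemmas 3 and 4 apply in round $r$.

To implement Step 2(b), round $x$ independently to obtain $W_r$, and consider
$$Q=w(W_r)+\mu_{r+1}\sum_{i\in N_r}\beta_i\sum_{j\ge1}\mathbf 1[B_{ij}].$$
This is at least the left side of (2). By the cost bound and (5),
$$\mathbb E[Q]\le\beta(N_r)\big((1-\theta)\mu_r+\theta^2\mu_{r+1}\big)=\mu_r\beta(N_r).$$
So some realization satisfies (2).

Such a realization can be found by the method of conditional expectations. Only $j\le m$ matters, and the inequalities defining the events $B_{ij}$ can be tested exactly by cubing. Each $B_{ij}$ concerns a sum of independent Bernoulli variables. Its conditional probability can therefore be computed exactly by dynamic programming.

By (6), $\beta(N_r)\le\theta^r\le2^{-r}$. The algorithm thus stops after at most $1+\log_2(1/\min_i\beta_i)$ rounds, which is polynomial in the input size. Its outcome costs at most $w(C_0)+1-\theta\le1$.

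Give each voter the prices from the round in which she is served. By Lemma 5, these combine into a certificate on $N$ with parameter at most $\sum_{r\ge0}a_r=a^*$. Its second parameter is that of the fractional solutions used, namely $3/4$ or $1$. ∎

### Proof of Theorem 3

There are $k$ voters and $k$ seats. For every non-empty $S\subseteq N$, create $|S|$ candidates with label $S$. Voter $i$ first ranks the candidates whose labels contain her, in increasing order of label size, and then all other candidates. Ties are broken arbitrarily. The candidates whose labels contain $i$ and have size at most $s$ form an upper set, which we denote by $U_i^s$.

Let $W$ be feasible and in either universal $\alpha$-core. For an integer $t\ge1$, put $s_t=\lfloor\alpha t\rfloor+1$.

**Claim.** *At most $\alpha t$ voters $i$ have fewer than $t$ winners in $U_i^{s_t}$.*

Otherwise, choose a set $S$ of exactly $s_t$ such voters. Its share of the budget is $s_t$ seats. For $i\in S$, let $u_i$ be the indicator of $U_i^{s_t}$.

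- Any $t$ candidates with label $S$ give each member utility $t>u_i(W)$, and $\alpha t\le s_t$. This violates Definition 2.
- All $s_t$ candidates with label $S$ give each member utility $s_t>\alpha t\ge\alpha\,u_i(W\cup\{c\})$ for every $c$. This violates Definition 3.

This proves the claim.

Let each winner divide one unit equally among the voters in its label. A voter with at least $t$ winners in $U_i^{s_t}$ receives at least $1/s_t$ from her $t$-th best winner. Put $J=\lceil k/\alpha\rceil-1$, and let $H_j$ denote the $j$-th harmonic number. By the claim,
$$k\ge|W|\ge\sum_{t=1}^J\frac{k-\alpha t}{\alpha t+1}\ge\sum_{t=1}^J\Big(\frac{k}{\alpha(t+1)}-1\Big)\ge\frac k\alpha\,(H_{J+1}-2).$$
Hence $\alpha\ge\ln(k/\alpha)-2$. If $\alpha\le\ln k$, this gives $\alpha\ge\ln k-\ln\ln k-2$. If $\alpha>\ln k$, that inequality is immediate. ∎

### Proof of Theorem 4

*Part 1.* Apply Proposition 2, in the version that uses Lemma 3, with budget limit $(1-\sigma)L$. The number $K$ remains admissible. Relative to the limit $L$, the resulting outcome has an $(a^*/(1-\sigma),1)$-certificate.

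Add the outcome of PB-EAR with limit $\sigma L$, or nothing if $\sigma=0$. The union is feasible, satisfies $\sigma$-IPSC and retains the certificate. Since $\alpha(K)/(1-\sigma)\ge a^*/(1-\sigma)+1$, Proposition 1 applies.

*Part 2.* Start from the instance of Theorem 3 and put $g=\lceil\ln k\rceil$. Split the voters into $\lceil k/g\rceil$ blocks of size at most $g$. For each block, add $g$ new candidates. The members of the block rank these first, and all other voters rank them below every labelled candidate. Let $W$ be a feasible $\sigma$-IPSC outcome in either universal $\alpha$-core.

A block $B$ solidly supports its $g$ candidates, so more than $\sigma|B|-1$ of them are elected. At most $(1-\sigma)k+k/g+1$ seats remain for labelled candidates.

Add the $g$ candidates of voter $i$'s block to each set $U_i^s$. These sets are again upper sets, and the claim in the preceding proof holds by the same argument. For $t>g$, all but $\alpha t$ voters therefore have at least $t-g$ labelled winners in $U_i^{s_t}$. Each of these voters receives at least $1/s_t$ from her $(t-g)$-th best labelled winner. Thus
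$$(1-\sigma)k+\frac kg+1\ \ge\ \sum_{t=g+1}^{J}\Big(\frac{k}{\alpha(t+1)}-1\Big)\ \ge\ \frac k\alpha\Big(\ln\frac k\alpha-H_{g+1}-1\Big).$$
The last inequality also holds when the sum is empty, because its right side is then negative.

We may assume that $\alpha\le\ln k/(1-\sigma)$. Then $\alpha(1/g+1/k)=O(1)$, and both $\ln\alpha$ and $H_{g+1}$ are $O(\log\log k)$. Multiplying by $\alpha/k$ gives $(1-\sigma)\alpha\ge\ln k-O(\log\log k)$. ∎

### Proof of Proposition 3

Becker, Greger, and Peters (2026) prove the following. For any $n'$ approval ballots and any $k\le m$, there is a committee $W$ of size $k$ for which no non-empty group $S$ and set $T$ with $|T|\le|S|k/n'$ are such that every member of $S$ approves more candidates in $T$ than in $W$.

Each of our voters has at most $h-1$ upper sets other than $C$. Replace her by exactly $h-1$ approval ballots: one for each such upper set, padded with copies of $C$. Let $W$ be the committee given by the theorem, where $n'=(h-1)n$.

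Suppose that $(N',T)$ violates Definition 2 with $\alpha=h-1$. Then $|T|\le|N'|k/n'\le|W|$, so each member of $N'$ is tempted through an upper set other than $C$. The corresponding $|N'|$ approval ballots contradict the choice of $W$.

For the lower bound, fix $1\le\alpha<h-1$ and a large integer $q$. Let $k=q^h$ and $t_0=0$, and let $t_j=q^j$ for $1\le j\le h-1$. In the instance of Theorem 3, keep only the labels of sizes $s_{t_1},\dots,s_{t_{h-1}}$. Make each voter indifferent between candidates whose labels contain her and have equal size. Put all remaining candidates in her last class. Each ballot then has $h$ classes.

If a feasible outcome is in the universal budget $\alpha$-core, the earlier claim holds for $t=t_1,\dots,t_{h-1}$. Counting what voters receive from their winners in positions $t_{j-1}+1,\dots,t_j$ gives
$$k\ge\sum_{j=1}^{h-1}(t_j-t_{j-1})\,\frac{k-\alpha t_j}{\alpha t_j+1}.$$
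After division by $k$, the right side tends to $(h-1)/\alpha>1$ as $q\to\infty$. This is a contradiction for large $q$. ∎
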